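# The optimal order of scenario trees and lattices for smooth multistage stochastic programs with diffusion input

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how accurately a scenario tree of given size can reproduce the optimal values of multistage stochastic programs in continuous time. The input is a nondeterministic diffusion whose coefficients are bounded together with all their derivatives. The programs are *regular*: they have compact decision sets, a smooth optimal feedback and a quadratic growth property. We construct trees with $N$ scenarios whose error is $O((\log\log N/\log N)^3)$ for every regular program. We also give a single convex quadratic regular program on which no tree with $N$ scenarios does better by more than a constant factor. On this program, trees whose conditional branch probabilities are bounded away from one cannot beat the order $(\log N)^{-2}$. For elliptic diffusions on the $d$-dimensional torus, the optimal order for recombining lattices with $N_s$ states is shown to be $N_s^{-6/d}$.

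**Keywords** Stochastic programming · Multistage · Scenario tree · Scenario lattice · Filtration · Cubature · Order barrier

**Mathematics Subject Classification** 90C15 · 65C30

## 1 Introduction

Planning models often have many more time periods than a scenario tree can have branchings. In the electricity application of Heitsch and Römisch [7] there are 2,184 periods and at most 456 scenarios. Their algorithms leave the tree structure free, and they compare unrestricted branching with weekly branching. This raises three questions. What accuracy of optimal values can a tree with $N$ scenarios reach when periods are abundant? At how many times must it branch? Does a free structure improve the order of convergence?

We study these questions in continuous time. The input is a diffusion in $\mathbb R^d$,

$$d\xi_t=A_0(\xi_t)\,dt+\sum_{i=1}^qA_i(\xi_t)\circ dW^i_t\qquad(0\le t\le1),\tag{1}$$

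with a fixed initial point $\xi_0$. For $\xi$, or for any approximation $\eta$ of it, we consider the program

$$v(\eta)=\inf\left\{f_0(y_0)+\mathbb E\Big[\int_0^1f(t,y_t,\eta_t,x_t)\,dt+f_1(y_1,\eta_1)\Big]\ \middle|\ \begin{array}{l}y_0\in Y_0,\ \ \dot y_t=g(t,y_t,\eta_t,x_t),\\ x_t\in X,\ \ x\text{ nonanticipative}\end{array}\right\}.\tag{2}$$

Here $y_t\in\mathbb R^m$ is the state and $y_0$ is a deterministic first-stage decision.

Established principles for generating trees include (i) conditional sampling [20], (ii) moment matching [8], (iii) quadrature [17], and (iv) approximation in $L_r$- and filtration distances [7] or in the nested distance [18,19]. Recombining approximations are treated in [1,13]. Bounds for a fixed number of stages, such as those in [19,20], deteriorate as that number grows.

In continuous time, the best $L_r$-distance between Brownian motion and a process with $N$ scenarios is of order $(\log N)^{-1/2}$ [2]. The work closest to our question is that of He and Yuan [6]. They obtain this order in a relaxed adapted Wasserstein distance, in particular for diffusions with Lipschitz coefficients. For Brownian input, no Lipschitz estimate in these distances can therefore certify a faster rate.

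Smooth problems allow more. If there are no decisions after time zero, cubature on Wiener space [14] gives every power of $1/\log N$. But a cubature path reveals its own near future, and a decision maker can exploit this. Symmetric splitting [16,22] has order two, which is the maximal order of splitting methods with positive coefficients [21]. One might thus expect $(\log N)^{-2}$ to be the limit for multistage programs.

We show that the limit is different. Assume that the diffusion is smooth, has bounded coefficients and is not deterministic, and that the programs are regular (Sect. 2). Then the following sizes are sufficient for an error $O(\varepsilon)$ in every program. They are necessary for an error $\varepsilon$ in one fixed program.

| Size measure | Optimal order |
|---|---|
| Logarithm of the number of scenarios of a tree | $\varepsilon^{-1/3}\log(1/\varepsilon)$ |
| Number of branching times of a tree | $\varepsilon^{-1/2}$ |
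| Number of states of a lattice (elliptic input on the torus) | $\varepsilon^{-d/6}$ |

One tree attains the first two orders simultaneously. Trees whose conditional branch probabilities stay away from one need $\log N\ge c\,\varepsilon^{-1/2}$. Hence an optimal tree must be very unbalanced. Linear programs are in general not regular, and for them we prove only lower bounds.

Several ingredients are borrowed. The Taylor expansion in iterated integrals, and the use of convexity to obtain cubature formulas, are those of Lyons and Victoir [14]. Our building blocks are discrete relatives of Émery's martingales with prescribed variance and predictable jump sizes [3]. The stability proof uses the policy comparison identity of dynamic programming (see, e.g., [9]). The test program expresses the martingale problem of [23] as the absence of spurious profits in the sense of [10], and its role resembles that of Korovkin's test functions [11]. The new steps are the cancellation of errors by a history-dependent skewness and a two-scale entropy argument showing that nothing better is possible.

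Section 2 fixes the assumptions, and Sect. 3 proves a stability estimate. Section 4 constructs the trees and lattices. Section 5 contains the lower bounds and the resulting optimal orders (Corollary 5.5).

## 2 Regular programs and their approximations

We identify vector fields with first-order operators. The generator of $\xi$ is then $L=A_0+\frac12\sum_{i\ge1}A_i^2$. We set $\mathsf A=\sum_{i\ge1}A_iA_i^\top$ and $a=\operatorname{tr}\mathsf A$. Condition (D1) below is assumed throughout, and (D2) only where stated.

**(D1)** The fields $A_i$ and all their derivatives are bounded, and $\bar a:=\mathbb E\int_0^1a(\xi_t)\,dt>0$.

**(D2)** The $A_i$ are $2\pi$-periodic in each variable and $\mathsf A$ is everywhere positive definite. The state space of the inputs is then taken to be the torus $\mathbb T^d=\mathbb R^d/2\pi\mathbb Z^d$.

Under (D2) the transition densities of $\xi$ are bounded for $t\in[\frac14,1]$, and the semigroup satisfies

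$$\|e^{tL}\chi\|_{C^3}\le C\min\{\|\chi\|_{C^3},\,t^{-3/2}\|\chi\|_\infty\}\qquad(0<t\le1).\tag{3}$$

See [5, Chap. 9] and [12].

An *approximation* is a càdlàg process $\eta$ adapted to a filtration $(\mathcal G_t)$ that is finite or satisfies the usual conditions. In (2), nonanticipative means progressively measurable for this filtration. We write $\mathcal G_{t-}$ for the strict past, with $\mathcal G_{0-}$ trivial.

An approximation is a *scenario tree* with $N$ scenarios if $\mathcal G_1$ has $N$ atoms. Its *branching times* are the times near which the filtration is not constant. Their number is denoted by $N_b$. The tree is *$\beta$-balanced* if, whenever an atom of $\mathcal G_s$ strictly contains an atom of $\mathcal G_t$, the latter has conditional probability at most $1-\beta$. For example, trees with equally likely successors are $\frac12$-balanced.

An approximation is a *lattice* with $N_s$ states if $\eta_t$ is a function of time and of the current state of a Markov chain with $N_s$ states, and this chain generates the filtration. The chain may be inhomogeneous in time.

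We call a function of $(t,y,z)$ *smooth* if it and all its derivatives are bounded whenever $y$ ranges over a bounded set. The program (2) is *regular* if the following conditions hold.

**(A1)** The sets $X$ and $Y_0$ are nonempty and compact, and $f_0,f,f_1,g$ are continuous. The function $g$ is bounded and uniformly Lipschitz in $y$, and $f$ is bounded for bounded $y$.

**(A2)** There is a continuous feedback $\kappa(t,y,z)\in X$ such that $f^\kappa:=f(\cdot,\kappa(\cdot))$, $g^\kappa:=g(\cdot,\kappa(\cdot))$ and $f_1$ are smooth.

Let $V(t,y,z)$ be the expected cost of $\kappa$ on $[t,1]$, given $y_t=y$ and $\xi_t=z$. By the differentiability of stochastic flows [12], $V$ is smooth and

$$\partial_tV+\langle g^\kappa,\nabla_yV\rangle+f^\kappa+LV=0,\qquad V(1,\cdot)=f_1.\tag{4}$$

**(A3)** There is $\gamma>0$ such that
$$f-f^\kappa+\langle\nabla_yV,g-g^\kappa\rangle\ge\gamma|g-g^\kappa|^2$$
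for all $x\in X$, all $z$, and all $(t,y)$ with $\operatorname{dist}(y,Y_0)\le t\sup|g|$.

Condition (A3) holds, for instance, if $X$ is convex, $g$ is affine in $x$ with bounded coefficients, $f$ is uniformly strongly convex in $x$, and $\kappa$ minimizes the Hamiltonian. Section 5.1 contains an explicit regular program.

The letters $c,C$ denote positive constants that may change from line to line. In error bounds they may depend on the diffusion and the program. In size bounds and in Sect. 5 they depend only on the diffusion.

## 3 Stability of regular programs

Let $K\in\mathbb N$, $H=1/K$ and $t_k=kH$. We call $[t_k,t_{k+1})$ a *block*. For $t$ in this block, let $Y$ solve $\dot Y_s=g^\kappa(s,Y_s,\eta_s)$ with $Y_t=y$, and put

$$\Psi_t(y)=\int_t^{t_{k+1}}f^\kappa(s,Y_s,\eta_s)\,ds+V(t_{k+1},Y_{t_{k+1}},\eta_{t_{k+1}}),\qquad R_t(y)=\mathbb E[\Psi_t(y)|\mathcal G_t]-V(t,y,\eta_t).$$

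The residual $R$ vanishes for $\eta=\xi$. Its gradient plays the role of the filtration distance in [7], but it enters the estimate quadratically.

**Theorem 3.1** *Let the program be regular and let $\eta_0=\xi_0$. Assume that almost surely*

$$\big|\mathbb E[R_{t_k}(y)|\mathcal G_{t_k-}]\big|\le\omega_1,\qquad|\nabla R_t(y)|\le\omega_2\tag{5}$$

*for all $k<K$, $t<1$ and $y$ with $\operatorname{dist}(y,Y_0)\le\sup|g|$. Then*

$$v(\xi)-K\omega_1-\frac{\omega_2^2}{4\gamma}\le v(\eta)\le v(\xi)+K\omega_1 .$$

*The upper bound holds for the cost of the feedback $\kappa$ with a suitable $y_0$.*

*Proof* Fix feasible decisions with state $y_t$, and set $V_k=V(t_k,y_{t_k},\eta_{t_k})$. By the flow property, $t\mapsto\Psi_t(y_t)$ is pathwise Lipschitz on each block. Its derivative is $-f^\kappa+\langle\nabla\Psi_t(y_t),g-g^\kappa\rangle$ almost everywhere, with all functions evaluated along $(t,y_t,\eta_t,x_t)$. Hence

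$$\int_{t_k}^{t_{k+1}}f\,dt+V_{k+1}-\Psi_{t_k}(y_{t_k})=\int_{t_k}^{t_{k+1}}\big(f-f^\kappa+\langle\nabla\Psi_t(y_t),g-g^\kappa\rangle\big)dt.\tag{6}$$

The state $y_t$ is $\mathcal G_{t-}$-measurable, and $\Psi_t,\nabla\Psi_t$ are uniformly Lipschitz on bounded sets. So we may insert $y_t$ for $y$ in (5). In particular, $|\mathbb E\Psi_{t_k}(y_{t_k})-\mathbb EV_k|\le\omega_1$.

By (A3), the $\mathcal G_t$-conditional expectation of the integrand on the right of (6) is at least
$$\gamma|g-g^\kappa|^2-\omega_2|g-g^\kappa|\ge-\omega_2^2/(4\gamma).$$
For the feedback $\kappa$ this integrand vanishes. We sum over $k$. Every policy then costs at least $f_0(y_0)+V(0,y_0,\xi_0)-K\omega_1-\omega_2^2/(4\gamma)$, while $\kappa$ costs at most $f_0(y_0)+V(0,y_0,\xi_0)+K\omega_1$. The case $\eta=\xi$ gives $v(\xi)=\min_{Y_0}(f_0+V(0,\cdot,\xi_0))$, and the assertion follows. □

Both constructions below achieve $\omega_1=O(H^4)$ and $\omega_2=O(H^{3/2})$.

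## 4 Generating scenario trees and lattices

### 4.1 Cubature by rare branching

Let $\mathcal A$ be the real algebra of polynomials in noncommuting variables $e_0,\dots,e_q$. The variable $e_0$ has weight 2, the others have weight 1, and all words of weight greater than 7 are set to zero. We write $S^w$ for the coefficient of the word $w$ in $S$, and $\ell=e_0+\frac12\sum_{i\ge1}e_i^2$.

Let $\alpha\in(0,1]$, $B\ge1$ and $n\ge\max\{2B,4/\alpha^2\}$. A *rule* draws numbers $\zeta_{k,i}$, for $k=0,\dots,n-1$ and $i=1,\dots,q$, in lexicographic order. Before each draw it selects two signs $\sigma,\sigma'$ as functions of the earlier outcomes, and it sets $u=(1+\sigma'B/n)/n$. Then

$$\zeta=\begin{cases}\sigma\alpha&\text{with probability }u/(\alpha^2+u)\quad(\text{the \emph{rare} outcome}),\\-\sigma u/\alpha&\text{otherwise.}\end{cases}$$

There are finitely many rules. The conditional moments $\mu_l$ of a draw satisfy $\mu_1=0$ and

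$$\mu_2=u,\qquad\sigma\mu_3=u\Big(\alpha-\frac u\alpha\Big)\ge\frac\alpha{4n},\qquad\mathbb E[|\zeta|^l\,|\,\text{past}]\le\frac{2\alpha^{l-2}}n\quad(l\ge2).\tag{7}$$

Starting from $S_0=1$, we define
$$S_{k,0}=S_k\exp(e_0/n),\qquad S_{k,i}=S_{k,i-1}\exp(\zeta_{k,i}e_i),\qquad S_{k+1}=S_{k,q}.$$
A *mixture* first selects a rule at random and then runs it.

Jumps of size $\alpha$ cause fourth-moment errors of order $\alpha^2$. The skewness has the larger order $\alpha$, and its sign is free. The next lemma uses this freedom to cancel the errors exactly.

**Lemma 4.1** *There are $\alpha$, $B$ and $n_0$, depending only on $q$, such that for every $n\ge n_0$ some mixture of at most $\dim\mathcal A+1$ rules satisfies $\mathbb ES_n=\exp\ell$.*

*Proof* The constants in this proof depend only on $q$ and on the order of the moment considered.

*Step 1: a norm.* Let $\Gamma$ be the group generated by the elements $\exp(se_i)$, $s\in\mathbb R$. Give the coordinate $S^w$ the weight of $w$. Let $\mathcal P_M$ be the space of restrictions to $\Gamma$ of polynomials of weighted degree at most $M$. It has finite dimension. Define
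$$D_iP(S)=\tfrac{d}{ds}P(S\exp(se_i))\big|_{s=0},\qquad D=D_0+\tfrac12\sum_{i\ge1}D_i^2 .$$
The $D_i$ are nilpotent on $\mathcal P_M$, and $P(S\exp(se_i))=(e^{sD_i}P)(S)$.

Let $S^W$ solve $dS=Se_0\,dt+\sum_iSe_i\circ dW^i$ with $S^W_0=1$. Itô's formula reads $dP(S^W)=DP\,dt+\sum_{i\ge1}D_iP\,dW^i$. Thus $\mathbb EP(S^W_t)=(e^{tD}P)(1)$, and

$$\|P\|^2:=\int_0^1(e^{tD}P^2)(1)\,dt=\mathbb E\int_0^1P(S^W_t)^2\,dt$$

defines a seminorm on $\mathcal P_M$. If $\|P\|=0$, the martingale part and the drift of $P(S^W)$ both vanish. Hence the null space of the seminorm is invariant under $D_1,\dots,D_q$ and $D$, and so also under $D_0$. Its elements vanish at $1$. By invariance under all $e^{sD_i}$, they vanish on $\Gamma$. So $\|\cdot\|$ is a norm.

*Step 2: expansion of one round.* Each elementary step multiplies $S$ by some $1+E$, where $|E|\le C$ and $E$ has conditional mean and second moment $O(1/n)$. By Taylor's formula, $\mathbb E|S|^{2l}$ grows by a factor of at most $1+C/n$ per step. Hence all moments of the $S_{k,i}$ are bounded uniformly in the rule and in $\alpha,B,n$.

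For $P\in\mathcal P_{14}$ it follows that $\mathbb E|P(S_{k,i})|^4\le C\|P\|^4$, and that one step changes $\mathbb EP$ by at most $C\|P\|/n$. We expand the exponentials, use (7), and apply the last bound to $D_i^2P$. This gives

$$\mathbb EP(S_{k+1})-\mathbb EP(S_k)=\frac1n\mathbb E\,DP(S_k)+\sum_{i\ge1}\mathbb E\Big[\Big(\frac{\sigma'B}{2n^2}D_i^2P+\frac{\mu_3}6D_i^3P\Big)(S_{k,i-1})\Big]+r_k,\tag{8}$$

where $\sigma'$ and $\mu_3$ belong to the draw $\zeta_{k,i}$, and

$$|r_k|\le\frac C{n^2}\Big(\|D_0P\|+\sum_{i\ge1}\|D_i^2P\|\Big)+\frac{C\alpha^2}n\sum_{i\ge1}\|D_i^3P\|.$$

*Step 3: nondegeneracy.* By (8), the functionals $P\mapsto\mathbb EP(S_k)$ on $\mathcal P_{14}$ follow Euler's scheme for $e^{tD}$, with local error $O((\alpha+B/n)/n)$. Gronwall's inequality gives
$$\mathbb EP(S_{k,i})=\mathbb EP(S^W_{k/n})+O(\alpha+B/n)\|P\|.$$
We apply this to $P^2$ with $P\in\mathcal P_7$. If $\alpha+B/n$ is below a suitable constant, then $\frac1n\sum_k\mathbb EP(S_{k,i})^2\ge\frac12\|P\|^2$. Hölder's inequality and the fourth-moment bound now give a constant $c_*>0$ such that, for every rule and every $i$,

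$$\frac1n\sum_k\mathbb E|P(S_{k,i})|\ge c_*\|P\|\qquad(P\in\mathcal P_7).\tag{9}$$

*Step 4: choice of the signs.* Let $F$ be a linear functional on $\mathcal A$, and put
$$Q(S)=F\big(S\exp((1-S^{e_0})\ell)\big).$$
Then $Q\in\mathcal P_7$, $Q(1)=F(\exp\ell)$ and $Q(S_n)=F(S_n)$. Direct differentiation gives $DQ=0$. In particular, $\|D_0Q\|\le\frac12\sum_{i\ge1}\|D_i^2Q\|$.

Consider the rule that takes for $\sigma'$ the sign of $D_i^2Q(S_{k,i-1})$ and for $\sigma$ the sign of $D_i^3Q(S_{k,i-1})$, with ties broken arbitrarily. Summing (8) and using (7) and (9), we obtain

$$F(\mathbb ES_n)-F(\exp\ell)\ge\sum_{i\ge1}\Big[\Big(\frac{c_*B}2-C\Big)\frac{\|D_i^2Q\|}n+\Big(\frac{c_*\alpha}{24}-C\alpha^2\Big)\|D_i^3Q\|\Big].$$

Choose $\alpha$ small, $B$ large, and then $n_0$ large. The right-hand side is then nonnegative for all $F$ and all $n\ge n_0$. So no linear functional strictly separates $\exp\ell$ from the finitely many points $\mathbb ES_n$. Hence $\exp\ell$ lies in their convex hull, and Carathéodory's theorem completes the proof. □

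### 4.2 Tree construction

**Algorithm 4.2** (*Rare branching*). Let $K\ge n_0^2$, $H=1/K$, $n=\lceil\sqrt K\rceil$, $h=H/n$ and $\eta_0=\xi_0$.

**Step 1:** At the beginning of each block, draw a rule from the mixture of Lemma 4.1, independently of the past.

**Step 2:** Divide the block into $n$ intervals of length $h$. On interval number $k$, let $\eta$ follow the flow of $A_0$. At its right endpoint, let $\eta$ jump by applying successively the flows of $A_1,\dots,A_q$ for the times $\sqrt H\zeta_{k,1},\dots,\sqrt H\zeta_{k,q}$.

**Step 3:** Keep the process constant after the first jump time at which the total number of rare outcomes reaches $K^*=\lceil(4q/\alpha^2+1)K\rceil$. Call the result, with its natural filtration, $\xi_{\rm tr}$.

The tree does not depend on the program.

**Theorem 4.3** *Assume* (D1). *The tree $\xi_{\rm tr}$ satisfies $\log N\le CK\log K$ and $N_b\le2K^{3/2}$. For every regular program,*
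$$|v(\xi_{\rm tr})-v(\xi)|\le CK^{-3}.$$

*Proof* We first verify (5) for the process $\eta$ of Steps 1 and 2, with the filtration generated by all draws. Each outcome is rare with conditional probability at most $2/(n\alpha^2)$. So the number $\nu$ of rare outcomes in one block satisfies

$$\mathbb E[e^\nu|\text{past}]\le e^{4q/\alpha^2}.\tag{10}$$

*The bound $\omega_1$.* Add a coordinate $b$ for the accumulated cost, and set $\Phi=b+V(t,y,z)$. Let
$$\hat A_0=\partial_t+\langle g^\kappa,\nabla_y\rangle+f^\kappa\partial_b+A_0,\qquad\hat A_i=A_i\quad(i\ge1).$$
By (4), the operator $\hat L=\hat A_0+\frac12\sum_{i\ge1}\hat A_i^2$ annihilates $\Phi$. Moreover, $\Psi_{t_k}(y)$ is the value of $\Phi$ after a composition of flows of the $\hat A_i$, started at $(t_k,y,\eta_{t_k})$ with $b=0$.

We iterate the fundamental theorem of calculus along these flows until the weight exceeds 7. The iterated integrals are the coefficients of $S_n$, suitably scaled (cf. [14]). With $|w|$ denoting the weight, we get

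$$\Psi_{t_k}(y)=\sum_{|w|\le7}H^{|w|/2}S_n^w\,\hat A_w\Phi+O\Big(H^4\big(1+\textstyle\sum|\zeta|\big)^8\Big).$$

Here $\hat A_w$ is the product of the operators listed in $w$, and $\sum|\zeta|$ extends over the draws of the block. This sum is at most $\nu+2q/\alpha$, so the remainder has mean $O(H^4)$ by (10).

We average over the rule and its draws. By Lemma 4.1, the main term becomes $\sum_{j\le3}H^j\hat L^j\Phi/j!=V(t_k,y,\eta_{t_k})$. Hence $\omega_1=O(H^4)$.

*The bound $\omega_2$.* Let $t\in[t_k,t_{k+1})$ and $L'=\frac12\sum_{i\ge1}A_i^2$. By (4),

$$\Psi_t(y)-V(t,y,\eta_t)=\sum_s\big[V(s,Y_s,\eta_s)-V(s,Y_s,\eta_{s-})\big]-\int_t^{t_{k+1}}L'V(s,Y_s,\eta_s)\,ds,$$

where the sum runs over the jump times in $(t,t_{k+1}]$. Differentiation in $y$ replaces $V(s,Y_s,z)$ by $G_s(z)=(\partial Y_s/\partial y)^\top\nabla_yV(s,Y_s,z)$. The function $G_s$ is determined before the draws at time $s$. By (7) and $1/n\le\sqrt H$, a move along $A_i$ from a point $z$ therefore changes $G_s$ in conditional mean by
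$$\tfrac12Hu\,A_i^2G_s(z)+O(H^{3/2}/n)=\tfrac12hA_i^2G_s(z)+O(h\sqrt H).$$

In the rest of the block, $s-t$, $Y_s-y$ and $\partial Y_s/\partial y-\mathrm{Id}$ are $O(H)$. Every move of $\eta$ has conditional mean and second moment $O(h)$. So each intermediate position $z$ satisfies $\mathbb E[|z-\eta_t|\,|\,\mathcal G_t]=O(\sqrt H)$. We may thus replace $A_i^2G_s(z)$ everywhere by $A_i^2G_t(\eta_t)$, at a total expected cost $O(H^{3/2})$. If $n'$ jump times remain, this gives

$$\nabla R_t(y)=\big(n'h-(t_{k+1}-t)\big)L'G_t(\eta_t)+O(H^{3/2}).$$

The bracket has modulus at most $h\le H^{3/2}$. Hence $\omega_2=O(H^{3/2})$, and Theorem 3.1 gives an error $O(K^{-3})$ for $\eta$.

*Pruning.* By (10) and Markov's inequality, Step 3 changes the path with probability at most $e^{-K}$. Every policy for $\xi_{\rm tr}$ is a policy for $\eta$, and costs are bounded. Hence $v(\xi_{\rm tr})\ge v(\eta)-Ce^{-K}$. The feedback $\kappa$ is admissible for $\xi_{\rm tr}$, and its expected costs for $\xi_{\rm tr}$ and for $\eta$ differ by at most $Ce^{-K}$. This proves the error bound.

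*Size.* A path of $\xi_{\rm tr}$ is determined by the $K$ rules and by the positions of at most $K^*+q$ rare outcomes among $qnK$ draws. Therefore
$$N\le(\dim\mathcal A+1)^K(qnK+1)^{K^*+q}.$$
All branching times are among the $nK\le2K^{3/2}$ jump times. □

### 4.3 Lattice construction

Assume (D2), and write $L=\langle\mathsf b,\nabla\rangle+\frac12\langle\mathsf A,\nabla^2\rangle$. We again steer the skewness, now on a grid and with bounded memory.

Every compact set of positive definite matrices lies in the convex cone generated by finitely many matrices $jj^\top$ with $j\in\mathbb Z^d$ [15]. Let $\mathcal J_0=\{-2,\dots,2\}^d\setminus\{0\}$. We apply this fact to $\mathsf A(z)-c\sum_{j\in\mathcal J_0}jj^\top$ with small $c$. It yields a finite set $\mathcal J\supseteq\mathcal J_0$ and bounded nonnegative symmetric weights on $\mathcal J$ with second moment $\mathsf A(z)$. These weights are at least $c$ on $\mathcal J_0$.

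The monomials of degrees 1 to 3 are linearly independent on $\mathcal J_0$. So we can perturb the weights there to prescribe small first and third moments. We obtain $c_0>0$ and weights $\lambda_j=\lambda_j(z,\theta)\in[0,C]$, affine in $\theta$, with

$$\sum_j\lambda_j\,j=\delta\,\mathsf b(z),\qquad\sum_j\lambda_j\,jj^\top=\mathsf A(z),\qquad\sum_j\lambda_j\,j^{\otimes3}=c_0\theta$$

for all small $\delta>0$ and all symmetric 3-tensors $\theta$ with $|\theta|\le1$.

For a constant $\alpha_0\in(0,1]$ chosen below, define $\delta$ by $2\pi/\delta=\lceil2\pi/(\alpha_0\sqrt H)\rceil$. In this subsection we put $\alpha=\delta/\sqrt H\in[\alpha_0/2,\alpha_0]$. Let $\eta$ move on the grid $\xi_0+\delta\mathbb Z^d\subset\mathbb T^d$, jumping by $\delta j$ at rate $\delta^{-2}\lambda_j$, where $\theta$ is predictable. By Taylor's formula, its generator is

$$L^\theta\chi(z)=L\chi(z)+\delta\sum_j\lambda_j\int_0^1\tfrac12(1-\tau)^2\langle\nabla^3\chi(z+\tau\delta j),j^{\otimes3}\rangle\,d\tau.\tag{11}$$

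Consider one block with starting point $z_0$, and rescale its time to $s\in[0,1]$. Let $\sqrt HZ_s\in\mathbb R^d$ be the sum of the jumps up to $s$, and set
$$I_s=\int_0^sZ_\tau\,d\tau,\qquad J_s=\int_0^sZ_\tau Z_\tau^\top d\tau .$$
The process $Z$ has jumps $\alpha j$, drift $\sqrt H\,\mathsf b$ and covariance rate $\mathsf A$. Hence $Z^*=\sup_s|Z_s|$ has bounded moments of every order, and $\mathbb E|Z_s-Z_{s'}|^2\le C|s-s'|$. These bounds are uniform in $\alpha,H,z_0$ and $\theta$.

For a tensor-valued random field $G(s,w)$, set

$$\mathcal E^\theta(G)=\mathbb E\int_0^1\sum_j\lambda_j\int_0^1\tfrac12(1-\tau)^2\langle G(s,Z_s+\tau\alpha j),j^{\otimes3}\rangle\,d\tau\,ds .$$

Let $\mathcal Q$ be the space of polynomials $P(s,w,I,J)$ of degree at most 4, with $J$ symmetric and with values in the symmetric 3-tensors. We fix a norm on $\mathcal Q$ and identify $P$ with the field $P(s,w,I_s,J_s)$. We write $P_s=P(s,Z_s,I_s,J_s)$.

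Given $p\in\mathbb N$ and $r>0$, let $\hat P_s$ arise from $P_s$ by replacing $Z_\tau$ with $Z_{\lfloor p\tau\rfloor/p}$ inside $I_s$ and $J_s$. The *lattice rule* associated with $P$ uses $\theta_s=\hat P_s/|\hat P_s|$, with $0/0=0$, until $|Z|$ first exceeds $r$. Afterwards it uses $\theta_s=0$. Left limits of $Z$ are understood in the jump rates.

**Lemma 4.4** *There are $p,r,\alpha_0$ such that, for all large $K$ and every $z_0$, some mixture of at most $\dim\mathcal Q+1$ lattice rules makes the mean of $\mathcal E^\theta$ vanish on $\mathcal Q$.*

*Proof* We claim that there is $c_*>0$ with $\mathbb E\int_0^1|P_s|\,ds\ge c_*$ for all $\|P\|=1$, all $z_0$ and all predictable $\theta$, provided $\alpha$ and $H$ are small.

Otherwise there is a sequence along which $\alpha$, $H$ and this expectation tend to zero, while $z_0\to z_*$ and $P\to P^*$ with $\|P^*\|=1$. The jumps and the drift of $Z$ tend to zero, and its predictable covariation tends to $s\mathsf A(z_*)$. By the martingale central limit theorem [4, Theorem 7.1.4], $Z$ converges in law to a nondegenerate Brownian motion. Fatou's lemma and the full support of Wiener measure show that $P^*$ vanishes along every continuous path starting at zero.

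For fixed $s>0$, the values $(Z_s,I_s,J_s)$ of such paths are dense in the open set where $J-II^\top/s$ is positive definite. To see this, take a step function with prescribed first and second moments and approximate it in $L_2$ by continuous functions with prescribed endpoints. Hence $P^*=0$, a contradiction. This proves the claim.

Now let $\|P\|=1$, and use the rule associated with $P$. Before the exit time we have $\langle\theta_s,P_s\rangle\ge|P_s|-2|P_s-\hat P_s|$. Moreover, $\mathbb E|P_s-\hat P_s|\le C/\sqrt p$ and $\mathbb P(Z^*>r)\le C/r^2$. Consequently,

$$\mathcal E^\theta(P)=\frac{c_0}6\,\mathbb E\int_0^1\langle\theta_s,P_s\rangle\,ds+O(\alpha)\ge\frac{c_0}6\Big(c_*-\frac C{\sqrt p}-\frac Cr\Big)-C\alpha .$$

This is positive for large $p,r$ and small $\alpha_0$. So there is no nonzero $P$ with $\mathcal E^\theta(P)\le0$ for all lattice rules. By separation, zero lies in the convex hull of the functionals $\mathcal E^\theta|_{\mathcal Q}$, and Carathéodory's theorem applies. □

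At the beginning of each block we draw a rule from the mixture belonging to the current grid point. We call the resulting process $\xi_{\rm lat}$.

**Theorem 4.5** *Assume* (D1) *and* (D2). *For large $K$, the process $\xi_{\rm lat}$ is a lattice with $N_s\le CK^{d/2}$. For every regular program,*
$$|v(\xi_{\rm lat})-v(\xi)|\le CK^{-3}.$$

*Proof* Before the exit time, the state of the chain consists of the current grid point, the index of the rule in its mixture, $Z_s$, and the values $Z_{i/p}$ already observed in the block. The point $z_0$ can be recovered from these data. After the exit time, the grid point and a flag suffice. Each stored value of $Z$ has at most $(4r/\alpha_0+1)^d$ possibilities. Thus $N_s\le C\delta^{-d}\le CK^{d/2}$.

Write $\eta=\xi_{\rm lat}$. Dynkin's formula and (4) give

$$R_t(y)=\mathbb E\Big[\int_t^{t_{k+1}}(L^\theta-L)V(\tau,Y_\tau,\eta_\tau)\,d\tau\,\Big|\,\mathcal G_t\Big].$$

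Differentiating in $y$ and using (11), we obtain $\omega_2=O(\delta H)=O(H^{3/2})$. At the beginning of a block,
$$R_{t_k}(y)=\delta H\,\mathcal E^\theta(G),\qquad G(s,w)=\nabla_z^3V(t_k+sH,\,Y_{t_k+sH},\,z_0+\sqrt Hw).$$

With $g^\kappa$ and its derivatives evaluated at $(t_k,y,z_0)$, we have

$$Y_{t_k+sH}-y=Hsg^\kappa+H^{3/2}\nabla_zg^\kappa I_s+\tfrac12H^2\big(\nabla_z^2g^\kappa J_s+s^2(\partial_tg^\kappa+\nabla_yg^\kappa\,g^\kappa)\big)+O\big(H^{5/2}(1+Z^*)^3\big).$$

Insert this into the Taylor expansion of $\nabla_z^3V$ and keep the terms up to order $H^2$. This gives
$$G(s,w)=P(s,w,I_s,J_s)+O\big(H^{5/2}(1+|w|+Z^*)^C\big),$$
where $P\in\mathcal Q$ depends on $(t_k,y,z_0,H)$ but not on the rule. By Lemma 4.4, the contribution of $P$ vanishes when we average over the rule. Hence $\omega_1=O(\delta H\cdot H^{5/2})=O(H^4)$, and Theorem 3.1 applies. □

## 5 Lower bounds

### 5.1 A test program

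Let $\psi(z)=(\cos z_1,\sin z_1,\dots,\cos z_d,\sin z_d)$. Let $\varphi(z)$ be the vector of all monomials of degrees 1 to 4 in the components of $\psi(z)$.

We consider a storage problem with one commodity for each component of $\varphi$. Commodities are traded at prices $\varphi$, and they are stored at costs $L\varphi$. The stock satisfies $\dot y_t=x_t$ and $y_0=0$. There is also a scalar first-stage decision $y'$, which we regard as a constant state component. The objective is

$$\tfrac12y'^2+\mathbb E\Big[\int_0^1\Big(\tfrac12|x_t|^2+\langle x_t,\varphi(\eta_t)\rangle+\langle y_t,L\varphi(\eta_t)\rangle+y'(a(\eta_t)-\bar a)\Big)dt-\langle y_1,\varphi(\eta_1)\rangle\Big].\tag{12}$$

The constraints are $|x_t|,|y'|\le r_0$, where $r_0=2\sup|\varphi|+\sup|L\varphi|+\sup a$. We denote the optimal value by $v_*(\eta)$ and set

$$\rho_t=\mathbb E\Big[\varphi(\eta_1)-\int_t^1L\varphi(\eta_s)\,ds\,\Big|\,\mathcal G_t\Big]-\varphi(\eta_t),\qquad\bar\rho=\mathbb E\int_0^1a(\eta_t)\,dt-\bar a .$$

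**Proposition 5.1** *The program* (12) *is regular, and every approximation satisfies*
$$v_*(\eta)=-\tfrac12\Big(\mathbb E\int_0^1|\rho_t|^2dt+\bar\rho^2\Big).$$
*In particular, $v_*(\xi)=0$.*

*Proof* Conditions (A1) and (A2) hold with $\kappa=0$. By Dynkin's formula, the gradient of $V$ with respect to the stock is $-\varphi(z)$. So (A3) holds with $\gamma=\frac12$.

By Fubini's theorem and conditioning, the objective equals
$$\tfrac12y'^2+y'\bar\rho+\mathbb E\int_0^1\big(\tfrac12|x_t|^2-\langle x_t,\rho_t\rangle\big)dt .$$
The minimizers $y'=-\bar\rho$ and $x=\rho$ are feasible. For $\eta=\xi$ both vanish. □

From now on, $\eta$ is any approximation with $|v_*(\eta)-v_*(\xi)|\le\varepsilon$, where $\varepsilon$ is small. It may have been designed with knowledge of (12). We have $\mathbb E\int_0^1|\rho_t|^2dt\le2\varepsilon$ and $\bar\rho^2\le2\varepsilon$.

Put $U_t=\psi(\eta_t)$. For a polynomial $p$ of degree at most 4 on $\mathbb R^{2d}$, let $\rho_t(p)$ be the inner product of $\rho_t$ with the nonconstant coefficients of $p$. If $s\le t$ and the coefficients are bounded and $\mathcal G_s$-measurable, then

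$$\mathbb E\Big[p(U_t)-p(U_s)-\int_s^tL(p\circ\psi)(\eta_\tau)\,d\tau\,\Big|\,\mathcal G_s\Big]=\rho_s(p)-\mathbb E[\rho_t(p)|\mathcal G_s].\tag{13}$$

Let $\rho^1$ consist of the components of $\rho$ of degree one. Then

$$M_t=U_t-\int_0^tL\psi(\eta_s)\,ds+\rho^1_t\tag{14}$$

is a bounded martingale.

We use a coarse grid and a fine grid. In this section we redefine $K,H,h$ and $t_k$ as follows. Let $K+1=\lceil\varepsilon^{-1/3}\rceil$ and $H=1/(K+1)$. For a constant $\Lambda\ge1$ fixed later, choose $h\in[\Lambda\sqrt\varepsilon,2\Lambda\sqrt\varepsilon]$ with $H/h\in\mathbb N$. For $t_0\in[0,H)$, the coarse grid consists of the points $t_k=t_0+kH$, $0\le k\le K$. The fine grid consists of the points $s_j=t_0+jh$ in $[t_0,t_K]$.

Let $(\tau_j)$ denote either grid and $\vartheta$ its mesh. The average of $\vartheta\sum_j\mathbb E|\rho_{\tau_j}|^2$ over $t_0$ is at most $2\varepsilon$. Hence we can fix $t_0$ such that, for both grids,

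$$\sum_j\mathbb E|\rho_{\tau_j}|^2\le\frac{4\varepsilon}\vartheta,\qquad\text{and consequently}\qquad\sum_j\mathbb E|\rho_{\tau_j}|\le\frac{2\sqrt\varepsilon}\vartheta.\tag{15}$$

We write $\Delta_j$ for an increment over $[\tau_j,\tau_{j+1}]$.

**Lemma 5.2** *With constants independent of $\Lambda$, both grids satisfy*

$$\sum_j\mathbb E|\Delta_jU-\Delta_jM|^2\le C\vartheta,\qquad\sum_j\mathbb E|\Delta_jU|^2\le C,\qquad\sum_j\int_{\tau_j}^{\tau_{j+1}}\mathbb E|U_\tau-U_{\tau_j}|^2d\tau\le C\vartheta.\tag{16}$$

*Moreover,*

$$\sum_k\mathbb E|U_{t_{k+1}}-U_{t_k}|^4\le CH,\qquad\sum_j\mathbb E|M_{s_{j+1}}-M_{s_j}|^4\le CH.\tag{17}$$

*Proof* For $\tau\in[\tau_j,\tau_{j+1}]$, formula (14) gives
$$|(U_\tau-U_{\tau_j})-(M_\tau-M_{\tau_j})|\le C\vartheta+|\rho_\tau|+|\rho_{\tau_j}|.$$
We also have $\mathbb E|M_\tau-M_{\tau_j}|^2\le\mathbb E|\Delta_jM|^2$ and $\sum_j\mathbb E|\Delta_jM|^2\le C$. Together with (15) and $\varepsilon\le\vartheta^2$, this proves (16).

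On the coarse grid, apply (13) to $p_k(w)=|w-U_{t_k}|^4$. Since $|L(p_k\circ\psi)(\eta_\tau)|\le C|U_\tau-U_{t_k}|^2$, the integral terms sum to $O(H)$ by (16). Summation by parts in the remaining terms gives

$$\sum_k\mathbb E|\Delta_kU|^4\le CH+\mathbb E[\rho_{t_0}(p_0)-\rho_{t_K}(p_{K-1})]+\sum_{k=1}^{K-1}\mathbb E\,\rho_{t_k}(p_k-p_{k-1}).$$

The coefficients of $p_k-p_{k-1}$ are $O(|\Delta_{k-1}U|)$. By the Cauchy–Schwarz inequality, (15) and (16), the terms containing $\rho$ total at most $C\sqrt{\varepsilon/H}\le CH$. This is the first bound in (17).

As $U$ and $M$ are bounded, (16) now gives $\sum_k\mathbb E|\Delta_kM|^4\le CH$ on the coarse grid. For vectors $w,w'$ we have
$$|w+w'|^4\ge|w|^4+4|w|^2\langle w,w'\rangle+\tfrac13|w'|^4,$$
because $6\langle w,w'\rangle^2+4\langle w,w'\rangle|w'|^2+\frac23|w'|^4\ge0$. Apply this successively to the fine increments of $M$ within one coarse interval. The middle term has mean zero. So the fourth moments of these fine increments sum to at most $3\,\mathbb E|\Delta_kM|^4$, which proves the second bound. □

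### 5.2 Scenario trees

The idea is that a tree must produce variance of order $h$ in a fixed fraction of the fine intervals. By (17), it cannot do so with large increments of very small probability.

**Theorem 5.3** *Assume* (D1). *There are $c,\varepsilon_0>0$ such that every scenario tree with $|v_*(\eta)-v_*(\xi)|\le\varepsilon\le\varepsilon_0$ satisfies*

$$\log N\ge c\,\varepsilon^{-1/3}\log(1/\varepsilon)\qquad\text{and}\qquad N_b\ge c\,\varepsilon^{-1/2}.$$

*If the tree is $\beta$-balanced, then also $\log N\ge c\,\beta\,\varepsilon^{-1/2}$.*

*Proof* We work on the fine grid. Let $a^*=\sup a$, and set

$$u_j=\mathbb E[|\Delta_jM|^2|\mathcal G_{s_j}],\qquad w_j=\mathbb E[|\Delta_jM|^4|\mathcal G_{s_j}],\qquad a_j=\mathbb E\Big[\int_{s_j}^{s_{j+1}}a(\eta_\tau)\,d\tau\,\Big|\,\mathcal G_{s_j}\Big]\le a^*h .$$

For $p(w)=|w-U_{s_j}|^2$ we have $L(p\circ\psi)=a+2\langle\psi-U_{s_j},L\psi\rangle$. Therefore (13), (15), (16) and the Cauchy–Schwarz inequality give

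$$\sum_j\mathbb E|u_j-a_j|\le C\sqrt h+C\sqrt\varepsilon/h\le C\sqrt h+C/\Lambda .$$

On the other hand, $\sum_j\mathbb Ea_j\ge\bar a-\sqrt{2\varepsilon}-a^*H$. Fix $\Lambda$ so that $C/\Lambda\le\bar a/4$. For small $\varepsilon$ we get $\sum_j\mathbb E\min\{u_j,a^*h\}\ge\bar a/2$. There are at most $1/h$ intervals, and hence

$$\sum_j\mathbb P(u_j\ge\bar ah/4)\ge\frac{2c_1}h,\qquad c_1:=\frac{\bar a}{8a^*}.\tag{18}$$

An atom of $\mathcal G_{s_j}$ on which $u_j>0$ is split by $\mathcal G_{s_{j+1}}$. So at least $2c_1/h$ of the closed fine intervals contain a branching time. This gives $N_b\ge c_1/h\ge c\,\varepsilon^{-1/2}$.

Let $\mathcal H_j$ be the entropy of the conditional distribution, given $\mathcal G_{s_j}$, of the atoms of $\mathcal G_{s_{j+1}}$. Let $\pi_j$ be the largest probability in this distribution. The chain rule for entropy gives

$$\log N\ge\sum_j\mathbb E\mathcal H_j.\tag{19}$$

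In a $\beta$-balanced tree, $\mathcal H_j\ge-\log\pi_j\ge\beta$ whenever $u_j>0$. So (18) and (19) prove the last assertion.

For a general tree, (17) and Markov's inequality give $\sum_j\mathbb P(w_j>C_1hH)\le c_1/h$ for a suitable $C_1$. Thus the events
$$\Omega_j=\{u_j\ge\bar ah/4,\ w_j\le C_1hH\}$$
satisfy $\sum_j\mathbb P(\Omega_j)\ge c_1/h$.

Conditionally on $\mathcal G_{s_j}$, take two independent copies of $\Delta_jM$. Their difference has second moment $2u_j$ and fourth moment at most $16w_j$. It is nonzero with probability at most $2(1-\pi_j)$. The Cauchy–Schwarz inequality gives $4u_j^2\le32w_j(1-\pi_j)$. On $\Omega_j$ this implies
$$1-\pi_j\ge\pi_*:=c\,h/H .$$
The number $\pi_*$ is of order $\varepsilon^{1/6}$, and hence smaller than $\frac12$ for small $\varepsilon$.

If $\pi_j\le\frac12$, then $\mathcal H_j\ge\log2$. Otherwise $\mathcal H_j$ is at least the binary entropy of $1-\pi_j$. In both cases $\mathcal H_j\ge\pi_*\log(1/\pi_*)$ on $\Omega_j$. By (19),

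$$\log N\ge\frac{c_1}h\,\pi_*\log\frac1{\pi_*}\ge\frac cH\log\frac1\varepsilon\ge c\,\varepsilon^{-1/3}\log\frac1\varepsilon.\qquad\Box$$

### 5.3 Lattices

**Theorem 5.4** *Assume* (D1) *and* (D2). *There are $c,\varepsilon_0>0$ with the following property. If an approximation takes at most $N_s$ values at each time and $|v_*(\eta)-v_*(\xi)|\le\varepsilon\le\varepsilon_0$, then $N_s\ge c\,\varepsilon^{-d/6}$.*

*Proof* We work on the coarse grid. The map $\psi$ embeds $\mathbb T^d$ smoothly into $\mathbb R^{2d}$. So every $\chi\in C^3(\mathbb T^d)$ can be written as $\tilde\chi\circ\psi$ with $\|\tilde\chi\|_{C^3}\le C\|\chi\|_{C^3}$.

Let $\|\chi\|_{C^3}\le1$, and let $p$ be the second-order Taylor polynomial of $\tilde\chi$ at $U_{t_k}$. Then
$$\chi(\eta_{t_{k+1}})=p(U_{t_{k+1}})+O(|\Delta_kU|^3),\qquad L(p\circ\psi)(\eta_\tau)=L\chi(\eta_{t_k})+O(|U_\tau-U_{t_k}|).$$
Since $L\chi$ is Lipschitz, we also have $e^{HL}\chi=\chi+HL\chi+O(H^{3/2})$. By (13) and homogeneity, every $\chi\in C^3$ therefore satisfies

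$$\big|\mathbb E\chi(\eta_{t_{k+1}})-\mathbb E(e^{HL}\chi)(\eta_{t_k})\big|\le d_k\|\chi\|_{C^3},\tag{20}$$

where

$$d_k=C\,\mathbb E\Big[H^{3/2}+|\Delta_kU|^3+\int_{t_k}^{t_{k+1}}|U_\tau-U_{t_k}|\,d\tau+|\rho_{t_k}|+|\rho_{t_{k+1}}|\Big].$$

By (15)–(17) and the Cauchy–Schwarz inequality, $\sum_kd_k\le C\sqrt H$.

Let $\lambda\ge1$ and $r=\lambda\sqrt H$. For $K/2<l\le K$, take the indicator of the $r$-neighbourhood of the values of $\eta_{t_l}$ and mollify it at scale $r$. This gives a function $\chi_l$ with values in $[0,1]$ such that
$$\chi_l(\eta_{t_l})=1,\qquad\|\chi_l\|_{C^3}\le Cr^{-3},\qquad\int\chi_l\le CN_sr^d .$$

Apply (20) to $e^{(l-k-1)HL}\chi_l$ and sum over $k<l$. Since $lH\ge\frac14$, the density bound and (3) give

$$1\le CN_sr^d+CH^{-3/2}\sum_{k<l}d_k\min\{\lambda^{-3},(l-k-1)^{-3/2}\}.$$

We have $\sum_{i\ge0}\min\{\lambda^{-3},i^{-3/2}\}\le C/\lambda$. We average the preceding inequality over the values of $l$, of which there are at least $1/(4H)$. This gives $1\le CN_sr^d+C/\lambda$. For a large fixed $\lambda$ we conclude that $N_s\ge cH^{-d/2}\ge c\,\varepsilon^{-d/6}$. □

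### 5.4 Optimal orders

**Corollary 5.5** *Assume* (D1). *For every large $N$ there is a tree with at most $N$ scenarios such that each regular program satisfies*
$$|v(\xi_{\rm tr})-v(\xi)|\le C\Big(\frac{\log\log N}{\log N}\Big)^3,$$
*where $C$ depends on the program and the diffusion. Conversely, every tree $\eta$ with at most $N$ scenarios satisfies*
$$|v_*(\eta)-v_*(\xi)|\ge c\Big(\frac{\log\log N}{\log N}\Big)^3 .$$
*If* (D2) *holds as well, both statements are valid for lattices with at most $N_s$ states, $N_s$ large, with the order $N_s^{-6/d}$.*

*Proof* Take $K=\lfloor c\log N/\log\log N\rfloor$ in Theorem 4.3 and $K=\lfloor cN_s^{2/d}\rfloor$ in Theorem 4.5, with $c$ small. For the converse, solve the bounds of Theorems 5.3 and 5.4 for $\varepsilon$. □

The lower bounds carry over to linear programs with finitely many periods. Divide $[0,1]$ into $T$ equal periods, and keep inputs, filtrations and decisions constant on each interval $[i/T,(i+1)/T)$. In (12), delete the two quadratic terms and restrict each decision component to $[-1,1]$.

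The result is a linear multistage program of the form considered in [7]. Only its costs are random, and they are affine in the vector $(\varphi,L\varphi,a)(\eta_{i/T})$. Let $v_T$ be its optimal value, and let $\xi^T$ be the diffusion sampled at the times $i/T$.

**Corollary 5.6** *Assume* (D1). *Let $\varepsilon$ be small and $T\ge1/\varepsilon$. Then every $T$-period tree $\eta$ with nodes in $\mathbb R^d$ and $|v_T(\eta)-v_T(\xi^T)|\le\varepsilon$ satisfies the bounds of Theorem 5.3, with a constant independent of $T$.*

*Proof* Within one period, $\rho_t$ varies by $O(1/T)$. The computation in Proposition 5.1 therefore gives
$$v_T(\eta)=-|\bar\rho|-\mathbb E\int_0^1|\rho_t|_1\,dt+O(1/T).$$
For $\xi^T$, Dynkin's formula shows that $\rho_t$ and $\bar\rho$ are $O(1/T)$. Hence the tree satisfies $|\bar\rho|+\mathbb E\int_0^1|\rho_t|\,dt\le C\varepsilon$. Since $\rho$ and $\bar\rho$ are bounded, it follows that $|v_*(\eta)|\le C\varepsilon$, and Theorem 5.3 applies. □

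## 6 Conclusions

For regular programs with a diffusion input satisfying (D1), accuracy $\varepsilon$ requires in the worst case $\exp(\Theta(\varepsilon^{-1/3}\log(1/\varepsilon)))$ scenarios and $\Theta(\varepsilon^{-1/2})$ branching times. Under (D2), a lattice requires $\Theta(\varepsilon^{-d/6})$ states. These limits hold although the data are infinitely differentiable, and they are caused by the information constraints.

The results support the choice in [7] to leave the tree structure free, since no uniformly balanced family of trees reaches the optimal order. The trees constructed here may branch at many times, but most of their branches have small conditional probability.

Our constructions use the coefficients of the diffusion rather than a sample of paths. Their constants have not been optimized, and we have not tested them numerically. The sharp orders for linear programs, and for lattices with degenerate input, are not determined here.
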